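\documentclass[10pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage[ruled,lined]{algorithm2e}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bin}{\operatorname{Bin}}

\title{Restless Bandits with Rarely Available Arms: A Sharp Horizon Threshold for Near-Optimal Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent may play $M$ out of $N$ restless arms in each slot, and each arm is available with probability at most $\theta$. We determine how far ahead the agent can plan efficiently when $M$ is fixed, $\theta$ is small and $N$ is arbitrary. Let the effective horizon of the discounted problem be $\theta^{-\kappa}$. If $\kappa<M+1$, a polynomial-time policy is asymptotically optimal for arbitrary heterogeneous arms, with no indexability, mixing or stability assumption. If $\kappa>M+1$, it is NP-hard to approximate the optimal reward within a factor $N^{1-c}$ for any $c>0$. When an unavailable arm moves in the same way as an unplayed one, the critical exponent is $2M+1$. For hidden two-state information sources, the policy is asymptotically optimal for every $\kappa$. An example shows that Whittle's index policy and all other fixed priority rules lose a constant fraction of the reward on such sources.
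\end{abstract}

\section{Introduction}

Consider a reporter who has thousands of contacts and time to consult only one or two of them per hour. Any given contact can seldom be reached, although several usually can. What a contact knows changes over time, and the reporter finds out only by asking. Each choice therefore yields an immediate reward and also changes the value of later choices.

Mehta, Meshram, Kaza and Merchant \cite{Mehta18} modeled this kind of information gathering as a restless multi-armed bandit (RMAB) with constrained arms. There are $N$ arms, their availability is random, and $M$ of them are played per slot. In this application $M$ is a small number, and it does not grow with the network. We ask when a nearly optimal policy can be computed for such a budget.

We first recall what is known. The RMAB was introduced in \cite{Whittle88} and is PSPACE-hard \cite{PT99}. Asymptotically optimal policies are known in great generality when $M$ grows in proportion to $N$ \cite{WW90,BS20,ZF22}, including for heterogeneous arms \cite{ZHW25,NG25} and for arms that share a random signal \cite{BZ22}. These results use the fact that fluctuations in the demand for plays are small compared with $M$, and they give no vanishing relative error when $M$ is fixed. For a single play there are results on special arms. The myopic policy is optimal for identical positively correlated two-state arms \cite{Ahmad09}, and a $(2+\varepsilon)$-approximation is known for heterogeneous ones \cite{GMS10}. Index policies under availability constraints were studied for rested arms in \cite{DPY08}, and for hidden restless arms in \cite{Mehta18,Kaza19}. The last two papers treat indexability under parameter restrictions and assess performance by simulation. Mean-field control \cite{GGL12} applies to populations whose members move rarely, on a time scale at which each member moves a bounded number of times.

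In this paper each arm is available with probability at most $\theta$. Let $\beta$ be the discount factor and $H=1/(1-\beta)$ the effective horizon. For fixed $M$ and $\theta\to0$, we prove the following.
\begin{enumerate}
\item For arbitrary arms there is a threshold at $H=\theta^{-(M+1)}$. Below it, a polynomial-time policy is asymptotically optimal, uniformly in $N$. Above it, it is NP-hard to do substantially better than the trivial approximation factor $N$.
\item If availability does not affect the transitions of an unplayed arm, the same holds with the threshold at $H=\theta^{-(2M+1)}$.
\item For two-state sources with i.i.d.\ availability, the policy is asymptotically optimal whenever $\log H=o(\theta^{-M/(2M+1)})$.
\end{enumerate}
The precise statements are Theorems~\ref{thm:main} and~\ref{thm:hard}. The quantity $\theta^{M+1}H$ measures how often a \emph{given} group of $M+1$ arms is available together. It can be small while the budget binds in almost every slot, since $N\theta$ is unrestricted. To our knowledge, neither the thresholds nor a guarantee of this kind for arbitrary arms with a fixed budget was known.

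The policy is built from a linear program in which arms bid for ranks. Several ingredients come from other settings. The constraints of the program relax Border's conditions for reduced-form auctions \cite{Border91}, and the reduction to single agents followed by thinning is in the spirit of \cite{Alaei12}. Bidding against a population also underlies the auction equilibria of \cite{IJS14}. Rescaling probabilities along the realized history, and controlling the result by martingales, is used for online edge coloring in \cite{BSVW24}. Simulated copies of arms appear in \cite{HXCW23}. The main new tools are a concentration inequality for competing arms that does not depend on elapsed time (Lemma~\ref{lem:conc}), and a bound on what an arm loses by giving up the best ranks (Lemma~\ref{lem:repair}).

\section{Preliminaries and Model Description}
\label{sec:model}

Slots are numbered $t=1,2,\ldots$. Arm $n$ has an observed state $Z_n(t)$, and it is \emph{available} when this state lies in a given set $\mathcal Z_n^+$. After seeing all states, the agent plays at most $M$ available arms, where $1\le M\le N$. We write $A_n(t)=1$ if arm $n$ is played and $A_n(t)=0$ otherwise. A play earns $r_n(Z_n(t))\in[0,1]$, and an unplayed arm earns nothing. The arms then move independently, with kernels $P_n^{A_n(t)}$. The initial states are independent with laws $\nu_n$. The optimal reward is
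\[
V^*=\sup_{\text{policies}}\E\sum_{t\ge1}\beta^{t-1}\sum_{n=1}^N A_n(t)\,r_n(Z_n(t)),\qquad 0<\beta<1.
\]
We assume that, for some $0<\theta\le1/2$,
\begin{equation}
\nu_n(\mathcal Z_n^+)\le\theta
\quad\text{and}\quad
P_n^a(z,\mathcal Z_n^+)\le\theta
\qquad\text{for all }n,z,a.
\label{eq:rare}
\end{equation}

\begin{definition}
We consider three classes of arms, each contained in the previous one.
\begin{enumerate}
\item A \emph{general arm} is any arm that satisfies \eqref{eq:rare}.
\item A \emph{sleeping arm} has state $Z=(S,Y)$ and is available when $Y\ne0$. The law of $S(t+1)$ given the past depends only on $S(t)$ and $A(t)$. Once $S(t)$ is drawn, $Y(t)$ is drawn from a law that depends only on $S(t)$.
\item A \emph{two-state source} has a hidden quality $X(t)\in\{0,1\}$. This is a Markov chain, unaffected by plays, with $\Pr(X(t+1)=0\mid X(t)=i)=\mu_i$ and $\lambda:=\mu_0-\mu_1\ge0$. The variables $Y(t)$ are i.i.d.\ and independent of $X$. A play reveals $X(t)$ and earns $r(Y(t))X(t)$.
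\end{enumerate}
\end{definition}

For a two-state source, $S$ records the last observation and its age, or the elapsed time if there has been no observation. It determines the belief $p$ that $X(t)=1$, and the expected reward of a play is $r(Y)p$. If the posterior probability of quality $1$ at the end of a slot is $\hat p$, the next belief is $1-\mu_0+\lambda\hat p$.

For statements about running time, an arm is given either by a finite table of rational numbers or by the rational parameters of a two-state source, with $Y$ taking finitely many values. Only states reachable within the planning horizon will be used, and a source has polynomially many of them.

\begin{remark}
Transitions that depend on both availability and action, as in the general formulation of \cite{Mehta18}, give general arms. Availability that depends on the previous action gives sleeping arms, since $S$ can store that action. Different nonzero values of $Y$ can represent free access and access at a cost. The option in \cite{Mehta18} of paying to reach \emph{any} source in \emph{any} slot is not covered. Here, as in \cite{Kaza19}, an unavailable arm cannot be played.
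\end{remark}

Fix an additive tolerance $\delta\in(0,1)$, and put
\[
L=\Big\lceil\log_2\frac{8MH}{\theta\delta}\Big\rceil,\qquad T=\lceil HL\rceil .
\]
We will use the bounds
\begin{equation}
L\ge5,\qquad \max(M,1/\theta)\le e^L,\qquad T\le2HL\le e^{2L},\qquad MHe^{-L}\le\delta/16 .
\label{eq:L}
\end{equation}
The slots after $T$ contribute at most $MH\beta^T\le\delta/16$ to any policy. The relative error of our policy will be governed by
\begin{equation}
\Delta=\begin{cases}
\theta^M(1+\theta H)&\text{for general arms,}\\
\theta^M(1+\sqrt{\theta H})&\text{for sleeping arms,}\\
\theta^M&\text{for two-state sources.}
\end{cases}
\label{eq:Delta}
\end{equation}

\section{A Single-armed Bidding Problem}

Whittle's relaxation imposes the budget only in expectation, and it is not tight here. For example, take $M=1$ and $1/\theta$ arms that pay $1$ and are each available with probability $\theta$. The relaxation has value $H$, whereas $V^*/H\to1-1/e$. A tight relaxation has to account for collisions.

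Suppose that arms are listed in order, each is available with probability $\theta$, and the first $M$ available arms are played. If the $k$th arm is available, it is played with probability
\[
q_k=\Pr\big(\Bin(k-1,\theta)<M\big).
\]
These numbers are positive and nonincreasing. Set $q_\infty=0$.

\begin{definition}
A \emph{strategy} for one arm is a randomized rule that names a \emph{bid} in $\{1,2,\ldots\}\cup\{\infty\}$ in each slot $t\le T$. The bid is $\infty$ when the arm is unavailable. The rule may use the current state and the arm's \emph{own history}, which consists of its states, bids, plays and private random choices. In a \emph{solo run}, an arm that bids $k$ is played with probability $q_k$, using fresh randomness. The \emph{value} $J$ of the strategy is the expected discounted reward of the solo run. Its \emph{load} is
\[
\ell_t(k)=\Pr(\text{the bid in slot $t$ of the solo run is at most }k).
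\]
\end{definition}

Thus a bid is a requested rank, and small bids are strong. An arm \emph{retires} by bidding $\infty$ from then on.

\subsection{The Rank Relaxation}

The variable $v_{n,t}(z,k)\ge0$ stands for the probability that arm $n$ is in state $z$ and bids $k$ in slot $t\le T$. Here $k\in\{1,\ldots,N,\infty\}$, and finite $k$ is allowed only for $z\in\mathcal Z_n^+$. Consider the linear program
\begin{equation}
\begin{aligned}
\overline V=\max\ &\sum_{n,t,z,k}\beta^{t-1}q_k\,r_n(z)\,v_{n,t}(z,k)\\
\text{s.t.}\ &\sum_kv_{n,1}(z,k)=\nu_n(z),\\
&\sum_kv_{n,t+1}(z',k)=\sum_{z,k}v_{n,t}(z,k)\big[q_kP_n^1(z,z')+(1-q_k)P_n^0(z,z')\big],\\
&\sum_{n,z}v_{n,t}(z,k)\le\theta\qquad(1\le k\le N).
\end{aligned}
\label{eq:LP}
\end{equation}
An optimal solution gives each arm a \emph{Markov} strategy: in slot $t$ and state $z$, bid $k$ with probability proportional to $v_{n,t}(z,k)$. The values of these strategies add up to $\overline V$, and their loads satisfy
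\begin{equation}
\sum_n\ell_{n,t}(k)\le k\theta\qquad\text{for all }t\le T\text{ and all finite }k .
\label{eq:load}
\end{equation}

\begin{lemma}
$V^*\le\overline V+\delta/16$. Moreover, strategies that satisfy \eqref{eq:load} make a total of at most $M$ expected plays per slot in their solo runs.
\label{lem:LP}
\end{lemma}

\begin{IEEEproof}
Define $g(k\theta)=\E\min(M,\Bin(k,\theta))$ for integers $k\ge0$, and interpolate linearly. The slope of $g$ on $[(k-1)\theta,k\theta]$ is $q_k$. Hence $g$ is concave and $\theta\sum_kq_k=M$. Under \eqref{eq:load}, the expected number of plays in slot $t$ is
\[
\sum_k(q_k-q_{k+1})\sum_n\ell_{n,t}(k)\le\theta\sum_kk(q_k-q_{k+1})=M .
\]

For the first claim, let $I_n$ be independent indicators with means $p_n\le\theta$. Then
\begin{equation}
\E\min\Big(M,\sum_nI_n\Big)\le g\Big(\sum_np_n\Big).
\label{eq:g}
\end{equation}
This follows by the argument of \cite{Hoeffding56}. As a function of two means $p,p'$, the left side has the form $c_0+c_1(p+p')+c_2pp'$, and $c_2\le0$ because $\min(M,\cdot)$ is concave. It therefore does not decrease when $p$ and $p'$ are moved apart with their sum fixed. We can do this until at most one mean lies in $(0,\theta)$, and then \eqref{eq:g} is an equality.

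Fix a policy and a slot $t$. For a pair $i=(n,z)$ with $z\in\mathcal Z_n^+$, let $y(i)=\Pr(Z_n(t)=z)$ and $x(i)=\Pr(Z_n(t)=z,A_n(t)=1)$. Given the previous slots, the current states are independent. By \eqref{eq:rare}, \eqref{eq:g} and Jensen's inequality,
\begin{equation}
x(E)\le g(y(E))\qquad\text{for every set $E$ of such pairs.}
\label{eq:border}
\end{equation}
Let $\mathcal X$ be the set of vectors $\big(\sum_{k\le N}q_kv(i,k)\big)_i$, where $v\ge0$, $\sum_{k\le N}v(i,k)\le y(i)$ and $\sum_iv(i,k)\le\theta$. This set is compact and convex, and it is closed under lowering coordinates toward zero. If $x\notin\mathcal X$, there is thus a vector $c\ge0$ with $c\cdot x>c\cdot x'$ for all $x'\in\mathcal X$.

Order the pairs by decreasing $c(i)$. In this order, fill ranks $1,2,\ldots$ with the masses $y(i)$, putting mass $\theta$ in each rank. The total mass is at most $N\theta$, so it fits. The resulting $x'\in\mathcal X$ has $x'(E)=g(y(E))$ for every initial segment $E$. Summation by parts and \eqref{eq:border} give $c\cdot x\le c\cdot x'$, a contradiction.

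Hence $x\in\mathcal X$. Choose a corresponding $v$ in each slot, and assign all remaining state probability to the bid $\infty$. This reproduces the state and action probabilities of the policy. It is therefore feasible in \eqref{eq:LP}, and its objective equals the reward of the policy in the first $T$ slots.
\end{IEEEproof}

\subsection{Structural Results}

Only a few arms compete for the best ranks, so their number does not concentrate. We deal with this by forbidding bids below some rank $K>M$. A bid $k$ is replaced by $k\vee K=\max(k,K)$. This lowers the probability of a play by a fraction at most
\begin{equation}
\gamma:=1-q_K\le\binom{K-1}{M}\theta^M\le(eK\theta/M)^M .
\label{eq:gamma}
\end{equation}
The next lemma bounds the cumulative effect. It is the only step of the upper bound in which the three classes differ.

\begin{lemma}
Put $B=8L$ and $\rho=20\gamma L\Delta/\theta^M$, and suppose that $\rho\le1/4$. Let $\sigma$ be a Markov strategy with value $J$, load $\ell$, and $m$ expected plays in total. There is a strategy $\sigma'$ that never bids below $K$ and satisfies
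\[
\ell'_t(k)\le(1+\rho)\ell_t(k),\qquad J'\ge(1-2\rho)J-16\,Te^{-B}m .
\]
\label{lem:repair}
\end{lemma}

\begin{IEEEproof}
Parts 1 and 3 use the following device. Suppose that $\sigma$ calls for a bid $k<K$, the arm bids $K$, and it is not played. At the start of the next slot we then declare a \emph{miss} with probability $(q_k-q_K)/(1-q_K)$. A play or a miss occurs with probability exactly $q_k$. Given that one of them occurs, it is a miss with probability $1-q_K/q_k\le\gamma$. There are no misses when $k\ge K$.

\emph{1) General arms.} Let $\sigma'$ follow $\sigma$ with bids $k\vee K$, and retire at the first miss. Its solo run can be obtained from that of $\sigma$ by marking each play independently, with probability $1-q_{k\vee K}/q_k$, and stopping just before the first marked play. Thus the load does not increase, and the reward of the $j$th play is kept with probability at least $1-j\gamma$.

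The probability that $\sigma$ ever plays is at most $m$. By \eqref{eq:rare}, the number of available slots after the first play is conditionally dominated by $\Bin(T,\theta)$. This variable exceeds $2\theta T+B$ with probability at most $e^{-B}$, since $\E e^{\Bin(T,\theta)}\le e^{2\theta T}$. A run earns at most $T$, so
\[
J'\ge\big(1-\gamma(1+2\theta T+B)\big)J-Te^{-B}m .
\]
Finally, $1+2\theta T+B\le9L(1+\theta H)$.

\emph{2) Sleeping arms.} Given $S(t)=s$, let $x_t(s)$ and $x'_t(s)$ be the probabilities of a play with the bids $k$ and $k\vee K$, respectively. Both are averaged over $Y(t)$ and the bid. We have $(1-\gamma)x\le x'\le x\le\theta$.

The transitions of $S$ depend only on $(S,A)$. So the likelihood ratio of the $(S,A)$-path under the modified bids, relative to $\sigma$, satisfies $\Lambda_0=1$ and
\[
\Lambda_t=\Lambda_{t-1}\cdot
\begin{cases}x'/x&\text{if }A(t)=1,\\ (1-x')/(1-x)&\text{if }A(t)=0,\end{cases}
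\]
where $x$ and $x'$ are evaluated at $(t,S(t))$. Let $\sigma'$ use the modified bids and retire once $|\Lambda_t-1|>\rho$. Write $E_t$ for the event that this has not happened before slot $t$. For any function $F$,
\[
\E_{\sigma'}\big[\mathbf 1_{E_t}F(S(t))\big]=\E_{\sigma}\big[\Lambda_{t-1}\mathbf 1_{E_t}F(S(t))\big].
\]
Taking $F$ to be the conditional probability of a bid at most $k$ gives the load bound. Taking $F$ to be the conditional expected reward gives
\[
J'\ge(1-\gamma)(1-\rho)J-T\,{\Pr}_\sigma\Big(\max_{t\le T}|\Lambda_t-1|>\rho\Big).
\]

Under $\sigma$, consider the martingale $\Lambda$ stopped when it leaves $[1-\rho,1+\rho]$. Its increments have absolute value at most $2\gamma$. Their conditional variance is at most
\[
\frac{4(x-x')^2}{x(1-x)}\le8\gamma^2x\le8\gamma^2\theta,
\]
and it is zero if $x=0$. Since $\E_\sigma\sum_tx_t(S(t))=m$, Doob's inequality shows that $|\Lambda-1|$ reaches $\gamma$ with probability at most $8m$. At the first such time, $|\Lambda-1|\le3\gamma$.

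Freedman's inequality \cite{Freedman75} states that a martingale with increments bounded by $c$ and total conditional variance at most $v$ ever moves more than $\sqrt{2vB}+cB$ from its start with probability at most $2e^{-B}$. We apply it from the time just defined. Since
\[
3\gamma+4\gamma\sqrt{\theta TB}+2\gamma B\le19\gamma L(1+\sqrt{\theta H})\le\rho,
\]
the probability of leaving $[1-\rho,1+\rho]$ is at most $16me^{-B}$. As $\gamma\le\rho$, the value bound follows.

\emph{3) Two-state sources.} We run $\sigma$ on a simulated copy that shares $Y(t)$ with the real source. Let $\tilde p$ be the belief of the copy and $p$ the real belief. When the copy bids $k$, the real source bids $k\vee K$. The copy counts as played if there is a real play or a miss, and it then receives an observation $\tilde X$.
\begin{itemize}
\item After a miss, $\tilde X$ is a fresh Bernoulli variable with mean $\tilde p$.
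\item After a real play, $\tilde X$ is drawn given the observed $X$, so that it has mean $\tilde p$ and $\Pr(\tilde X=1,X=0)=(\tilde p-p)^+$.
\end{itemize}
Given the pasts of both the source and the copy, the next step of the copy has the law that it has in a solo run of $\sigma$. Hence the copy is such a run, which proves the load bound. It also follows that, given the past of the copy, its later steps are independent of the real past.

Consider a slot in which the copy observes $1$. Condition on the history of the copy through this slot, and let
\[
d=\E\big[(\tilde p-p)^+\mid\text{history of the copy}\big]\big/\tilde p .
\]
The slot is a miss with some probability $\gamma'\le\gamma$ that depends only on the bid. It is a real play with $X=0$ with probability $(1-\gamma')d$. So the real source fails to earn the reward of the copy with probability at most $\gamma+d$.

The real posterior $\hat p$ at the end of this slot is $X$ after a real play and $p$ after a miss. Under the same conditioning,
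\[
\E[1-\hat p]\le(1-\gamma')d+\gamma'(1-\tilde p+\tilde pd)\le d+\gamma(1-\tilde p).
\]
Suppose that the copy is next played $j$ slots later and again observes $1$. The real source is not played in between. The new beliefs therefore satisfy $\tilde p_{\rm new}-p_{\rm new}=\lambda^j(1-\hat p)$ and $\tilde p_{\rm new}\ge\lambda^j$. It follows that
\[
d_{\rm new}\le d+\gamma(1-\tilde p).
\]
If instead the previous observation of the copy was $0$, or there was none, then $p\ge\tilde p$ and $d=0$. By induction, $d\le\gamma\sum(1-\tilde p)$, where the sum is over the earlier observations in the current unbroken run of ones.

Starting at any given play of the copy, the product of the factors $\tilde Xe^{1-\tilde p}$ over successive plays is a nonnegative supermartingale, because $\tilde pe^{1-\tilde p}\le1$. It exceeds $e^B$ with probability at most $e^{-B}$. Summing over starting plays, the probability that some run of ones has $\sum(1-\tilde p)>B$ is at most $me^{-B}$. Therefore
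\[
J'\ge\big(1-\gamma(1+B)\big)J-Te^{-B}m,
\]
and $\gamma(1+B)\le\rho$.
\end{IEEEproof}

\section{The Multi-armed Policy}

\subsection{Policy Computation}

We now run the strategies together. The aim is that an arm bidding $k$ is played with probability exactly $q_k$, whatever the past of the other arms. The following comparison tells us when this is possible.

\begin{lemma}
Let $k>M$. Suppose that independent indicators have means $p_n\le\theta$ with $\sum_np_n\le(k-M)\theta$. Then their sum is less than $M$ with probability at least $q_k$.
\label{lem:tail}
\end{lemma}

\begin{IEEEproof}
Put $u=-\log(1-\theta)$. An indicator with mean $p\le\theta$ is dominated by a Poisson variable with mean $-\log(1-p)\le pu/\theta$. So the sum is dominated by a Poisson variable $\Pi$ with mean $(k-M)u$.

Now take $k-1$ independent exponential clocks of rate $1$. The number that ring by time $u$ is $\Bin(k-1,\theta)$. Until $M$ of them have rung, the total rate is at least $k-M$. Hence $\Pr(\Pi\ge M)\le\Pr(\Bin(k-1,\theta)\ge M)=1-q_k$.
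\end{IEEEproof}

Let $\varepsilon$ be $210\,L\Delta^{1/(2M+1)}$ rounded up to an integer power of $2$, and let
\[
K=\lceil16000\,ML/\varepsilon^2\rceil .
\]
We may assume that $\varepsilon\le1/4$, as the guarantee below is otherwise vacuous. Note that $\varepsilon^2\ge\theta$ and $K\ge2M/\varepsilon$. The policy is given in Algorithm~\ref{alg}.

\begin{algorithm}
\DontPrintSemicolon
Solve \eqref{eq:LP} and modify each strategy as in Lemma~\ref{lem:repair}.\;
Retire each arm at the outset, independently, with probability $2\varepsilon$.\;
\For{$t=1,\ldots,T$}{
Compute $b_n(k)$, the probability that arm $n$ bids at most $k$ in this slot, given its own history through slot $t-1$.\;
\If{$\sum_nb_n(k)>(k-M)\theta$ for some finite $k\ge K$}{declare an \emph{overload} and stop playing.\;}
From the $b_m(k)$, compute $w_n(k)$, the probability that fewer than $M$ arms $m\ne n$ bid at most $k$.\;
Observe the states and draw the bids.\;
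An arm with a finite bid $k$ \emph{qualifies} if fewer than $M$ other arms bid at most $k$.\;
Play each qualifying arm $n$ with bid $k$ with probability $q_k/w_n(k)$, using independent coins.\;
}
\caption{The rank policy}
\label{alg}
\end{algorithm}

Given the previous slots, the bids are independent, and $b_n(k)\le\theta$ by \eqref{eq:rare}. In the absence of an overload, Lemma~\ref{lem:tail} gives $w_n(k)\ge q_k$, so the last step is well defined. At most $M$ arms qualify, as one sees by considering a qualifying arm with the largest bid.

All finite bids are at most $\max(K,N)$, and each $w_n(k)$ is found by convolving Bernoulli laws. Thus the expected running time is polynomial in the input size, $H$, $1/\theta$ and $\log(1/\delta)$.

\subsection{Concentration and Near-Optimality}

For the analysis we define an \emph{extended process}. It agrees with Algorithm~\ref{alg} before the first overload. From then on it ignores the budget and continues all arms as independent solo runs. In every slot of this process, given the past of \emph{all} arms, the own history of each arm takes its next step with the solo law. In particular, each arm separately is a solo run.

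The arms are nevertheless dependent, and they may interact for a very long time. The next lemma shows that this does not destroy concentration.

\begin{lemma}
Put $\Gamma=60M$. In the extended process, let $f_n\in[0,1]$ be a function of the own history of arm $n$ through some slot $t\le T$. Then, for $0<\zeta\le1/(2\Gamma)$,
\[
\E\exp\Big(\zeta(1-\Gamma\zeta)\sum_nf_n\Big)\le\exp\Big(\zeta\sum_n\E f_n\Big).
\]
\label{lem:conc}
\end{lemma}

\begin{IEEEproof}
\emph{1) One slot.} Fix a slot and condition on everything before it. Let $\varphi_n\in[0,1/(20M)]$ be a function of the own history of arm $n$ through this slot. We claim that
\begin{equation}
\log\E\exp\Big(\sum_n(\varphi_n-\E\varphi_n)\Big)\le\Gamma\sum_n\Var\varphi_n .
\label{eq:one}
\end{equation}
If an overload occurs in this slot or has occurred earlier, the $\varphi_n$ are independent. Then \eqref{eq:one} follows from $e^x\le1+x+x^2$ for $|x|\le1$. So assume that there has been no overload.

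Let $\omega_n$ consist of the new state, the private choices, the bid $k_n$, and a uniform variable used as the coin of arm $n$. The $\omega_n$ are independent. Let $W_n$ indicate that arm $n$ qualifies. Then $\varphi_n$ is a function of $(\omega_n,W_n)$, and $\Pr(W_n=1\mid\omega_n)=w_n(k_n)$, where $w_n(\infty)=0$. Let $W_n^*=\mathbf 1\{w_n(k_n)>1/2\}$ be the more likely value of $W_n$, and write
\[
\psi_n=\varphi_n(\omega_n,W_n^*),\qquad\xi_n=\varphi_n-\psi_n .
\]
Since $\min(w,1-w)\le2w(1-w)$, we have $\E[\xi_n^2\mid\omega_n]\le2\Var(\varphi_n\mid\omega_n)$. Hence $\E\xi_n^2\le2\Var\varphi_n$ and $\Var\psi_n\le6\Var\varphi_n$. The $\psi_n$ are independent, so
\begin{equation}
\log\E\exp\Big(2\sum_n(\psi_n-\E\psi_n)\Big)\le24\sum_n\Var\varphi_n .
\label{eq:psi}
\end{equation}

Let $D$ be the number of arms with $W_n\ne W_n^*$. We show that, whenever $k_n$ is finite,
\begin{equation}
\E\big[De^{D/(10M)}\mid\omega_n,W_n\big]\le23M .
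\label{eq:D}
\end{equation}
Let $k^*$ be the largest rank in $[K,\max(K,N)]$ for which $w_m(k^*)>1/2$ for some arm $m$, and put $k^*=0$ if there is none. An arm counted by $D$ either qualifies or bids at most $k^*$.

By Chebyshev's inequality, a sum of independent indicators with mean $\mu\ge4M$ is less than $M$ with probability at most $\mu/(\mu-M)^2\le4/9$. So the arms other than $m$ make fewer than $4M$ bids of at most $k^*$ in expectation. Including arm $m$, the expected number is at most $5M$.

Now condition on $\omega_n$ and on the set $I$ of the first $M$ indices, other than $n$, whose bids are at most $k_n$. If there are fewer than $M$ such indices, $I$ contains all of them. This determines $W_n$. The arms outside $I\cup\{n\}$ remain independent. Each is either unconditioned or conditioned to bid above $k_n$, and the latter cannot raise its probability of bidding at most $k^*$. Therefore
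\[
D\le M+(M+1)+G\le3M+G,
\]
where $G$ is a sum of independent indicators with mean at most $5M$. Using $D\le4Me^{D/(10M)}$, the conditional mean of $De^{D/(10M)}$ is at most
\[
4Me^{3/5}\exp\big(5M(e^{1/(5M)}-1)\big)\le23M .
\]
This proves \eqref{eq:D}.

Put $\Xi=\sum_n\xi_n$. At most $D$ terms are nonzero, so $|2\Xi|\le D/(10M)$ and $\Xi^2\le D\sum_n\xi_n^2$. Each $\xi_n$ is a function of $(\omega_n,W_n)$ and vanishes if $k_n=\infty$. From $e^x\le1+x+x^2e^{|x|}/2$ and \eqref{eq:D}, we get
\[
\E e^{2\Xi}\le1+2\E\Xi+46M\sum_n\E\xi_n^2,
\qquad\text{so}\qquad
\log\E e^{2(\Xi-\E\Xi)}\le92M\sum_n\Var\varphi_n .
\]
Together with \eqref{eq:psi} and the Cauchy--Schwarz inequality, this gives \eqref{eq:one}, since $12+46M\le\Gamma$.

\emph{2) Many slots.} Let $F_n(s)$ be the conditional expectation of $f_n$ in a solo run, given the own history through slot $s$. Each arm takes solo steps given the past of all arms. Hence $F_n$ is a martingale for the filtration of the whole extended process.

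The function $u(x)=\zeta x-\Gamma\zeta^2x^2$ has derivative in $[0,\zeta]$ on $[0,1]$, so its values there lie in $[0,1/(20M)]$. Conditionally on the slots before $s$,
\[
\E\,u(F_n(s))=u(F_n(s-1))-\Gamma\zeta^2\Var F_n(s),
\qquad
\Var u(F_n(s))\le\zeta^2\Var F_n(s).
\]
Apply \eqref{eq:one} to $\varphi_n=u(F_n(s))$. The variance terms cancel, and so $\exp\big(\sum_nu(F_n(s))\big)$ is a supermartingale. At $s=0$ its exponent is at most $\zeta\sum_n\E f_n$. At $s=t$ its exponent is at least $\zeta(1-\Gamma\zeta)\sum_nf_n$.
\end{IEEEproof}

\begin{theorem}
There is an absolute constant $C$ with the following property. For all $N$, $M$, $\beta$ and $\delta$, and all arms that satisfy \eqref{eq:rare}, the rank policy earns an expected discounted reward of at least
\[
\big(1-C\,L\,\Delta^{1/(2M+1)}\big)V^*-\delta ,
\]
where $L=\lceil\log_2(8MH/(\theta\delta))\rceil$ and $\Delta$ is given by \eqref{eq:Delta}.
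\label{thm:main}
\end{theorem}

\begin{IEEEproof}
We take $C=1680$, so that $4\varepsilon\le CL\Delta^{1/(2M+1)}$. By \eqref{eq:gamma} and the choices of $K$ and $\varepsilon$,
\[
\frac{\rho}{\varepsilon}\le\frac{20L\Delta\,(44000L)^M}{\varepsilon^{2M+1}}\le\frac{20\cdot44000^M}{210^{2M+1}}\le1 .
\]
Thus Lemma~\ref{lem:repair} applies. After the initial retirements, the total load at each rank $k$ is at most
\begin{equation}
(1-2\varepsilon)(1+\varepsilon)k\theta\le(1-\varepsilon)k\theta .
\label{eq:slack}
\end{equation}
By Lemma~\ref{lem:LP}, the original strategies make at most $MT$ expected plays in total. Using \eqref{eq:L}, the total value of the final strategies is therefore at least
\begin{equation}
(1-2\varepsilon)^2\,\overline V-16MT^2e^{-8L}\ge(1-4\varepsilon)\overline V-e^{-L}.
\label{eq:value}
\end{equation}
This total value is the expected reward of the extended process.

Fix a slot and a rank $k\ge K$. Apply Lemma~\ref{lem:conc} with $f_n=b_n(k)/\theta$ and $\zeta=\varepsilon/(4\Gamma)$. By \eqref{eq:slack}, $\sum_n\E f_n\le(1-\varepsilon)k$. An overload at rank $k$ requires $\sum_nf_n>k-M\ge(1-\varepsilon/2)k$. By Markov's inequality, its probability is at most
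\[
\exp\Big(\zeta k\big[(1-\varepsilon)-(1-\tfrac\varepsilon4)(1-\tfrac\varepsilon2)\big]\Big)\le\exp\Big(-\frac{\varepsilon^2k}{1000M}\Big).
\]
Summing over $k\ge K$ and over slots, the probability $\eta$ of any overload satisfies
\[
\eta\le T\,\frac{2000M}{\varepsilon^2}\,e^{-16L}\le2000\,e^{-12L}.
\]

It remains to bound the reward that the extended process earns after an overload. Let $U$ be its number of plays in a given slot. Then $\E U\le M$ by Lemma~\ref{lem:LP}. Lemma~\ref{lem:conc} with $\zeta=1/(2\Gamma)$ gives $\E e^{U/(4\Gamma)}\le2$, and hence $\E U^2\le64\Gamma^2$. By the Cauchy--Schwarz inequality and \eqref{eq:L}, the expected reward from the first overload onward is at most
\[
8\Gamma T\sqrt\eta\le21600\,e^{-3L}\le e^{-L}.
\]
Subtracting this from \eqref{eq:value}, the rank policy earns at least $(1-4\varepsilon)\overline V-\delta/8$. Lemma~\ref{lem:LP} completes the proof.
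\end{IEEEproof}

\begin{remark}
The proof gives $(1-4\varepsilon)\overline V-\delta\le V^*\le\overline V+\delta$, so the linear program also estimates the optimal reward. Neither bound involves $N$, the sizes of the state spaces, or any mixing time.
\end{remark}

\section{Hardness Beyond the Threshold}

Put $\kappa^*=M+1$ for general arms and $\kappa^*=2M+1$ for sleeping arms. Using only the best single arm always earns at least $V^*/N$. We show that just beyond the horizon $\theta^{-\kappa^*}$ this factor cannot be improved substantially.

\begin{theorem}
Fix $M\ge1$ and $c\in(0,1)$. For each of the two classes, it is NP-hard to approximate $V^*$ within a factor $N^{1-c}$ on instances with $H\le\theta^{-\kappa^*-c}$. This holds even if $V^*\ge1/2$, $N\le1/\theta\le N^{O(1)}$, and all arms are available independently in every slot with probability exactly $\theta$.
\label{thm:hard}
\end{theorem}

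\begin{IEEEproof}
Let $\alpha(\mathcal G)$ be the independence number of a graph $\mathcal G$ with $N$ vertices. For each fixed $c'>0$, it is NP-hard to distinguish $\alpha(\mathcal G)\ge N^{1-c'}$ from $\alpha(\mathcal G)\le N^{c'}$ \cite{Hastad99,Zuckerman07}. It suffices to construct, for large $N$, an instance with
\begin{equation}
\alpha(\mathcal G)/2\le V^*\le(M+1)\,\alpha(\mathcal G).
\label{eq:red}
\end{equation}

We use the standard passage from graphs to uniform hypergraphs. Let $E_1,\ldots,E_Q$ be the sets of $M+1$ vertices that contain an edge, so that $Q\le N^{M+1}$. A vertex set that contains no $E_i$ is either independent or has at most $M$ elements. Set
\[
\theta=N^{-\lceil(M+3)/c\rceil},\qquad R=N\theta^{-\kappa^*},\qquad H=N^{M+3}\theta^{-\kappa^*}\le\theta^{-\kappa^*-c}.
\]
There is one arm for each vertex. The first $QR$ slots form $Q$ phases of length $R$, and they carry no reward. During phase $i$, each arm of $E_i$ undergoes a test, and it dies if it fails. After the last phase, a living arm pays $1$ at its first play and nothing afterward. Dead arms never pay.

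An arm needs only a clock, a counter, a flag and its availability, so the instance has polynomial size. We give tests with the following two properties, each of which holds with probability $1-e^{-\Omega(N)}$.
\begin{enumerate}
\item[(a)] An arm that is played whenever it is available during the phase passes the test.
\item[(b)] Whatever the policy does, some arm of $E_i$ fails the test.
\end{enumerate}

\emph{General arms.} An arm fails if it is available and unplayed in some slot of the phase. Property (a) is immediate. Property (b) holds if all $M+1$ arms are available in a common slot. The probability that there is no such slot is $(1-\theta^{M+1})^R\le e^{-N}$.

\emph{Sleeping arms.} An arm counts its plays during the phase. It fails if the count is below
\[
R\theta-\frac{R\theta^{M+1}}{2(M+1)} .
\]
This rule uses only the actions, as the definition of a sleeping arm requires. The number of available slots is $\Bin(R,\theta)$, and $R\theta^{2M+1}=N$. By the Chernoff bound, (a) fails with probability at most $\exp(-N/(8(M+1)^2))$.

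The total number of plays of $E_i$ is at most a sum of $R$ independent copies of $\min(M,\Bin(M+1,\theta))$. This sum has mean $R\big((M+1)\theta-\theta^{M+1}\big)$. If all arms pass, it exceeds its mean by at least $R\theta^{M+1}/2$. Its terms lie in $[0,M]$, so by the Chernoff bound this has probability at most $\exp(-N/(12M(M+1)))$. This proves (b).

In both constructions, (b) holds in all phases with probability $1-o(1/N)$. The survivors then contain no $E_i$. Hence $V^*\le\max(\alpha(\mathcal G),M)+o(1)$, which gives the upper bound in \eqref{eq:red}.

For the lower bound, take a maximum independent set $I$. Since $E_i$ contains an edge, $|I\cap E_i|\le M$. In phase $i$, play all available arms of $I\cap E_i$. By (a), all of $I$ survives with probability $1-o(1)$. Its rewards can then be collected in an expected time of at most $N/\theta$. As $QR+N/\theta\le2H/N$ and $\beta^t\ge1-t/H$, this policy earns $(1-o(1))\alpha(\mathcal G)$.
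\end{IEEEproof}

\begin{corollary}
Fix $M$ and $\kappa>0$. Consider instances with $H\le\theta^{-\kappa}$ and $V^*\ge1/2$, and let $\theta\to0$.
\begin{enumerate}
\item If $\kappa<\kappa^*$, the rank policy earns a fraction $1-\theta^{\Omega(1)}$ of $V^*$, uniformly in $N$.
\item If $\kappa>\kappa^*$, it is NP-hard to approximate $V^*$ within $N^{1-c}$, for every $c>0$.
\item For two-state sources, the conclusion of 1) holds for every $\kappa$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Take $\delta=\theta$ in Theorem~\ref{thm:main}. Then $L=O(\log(1/\theta))$, and $\Delta=\theta^{\Omega(1)}$ in cases 1) and 3). Case 2) is Theorem~\ref{thm:hard} with a sufficiently small constant.
\end{IEEEproof}

\begin{remark}
The lower bound applies to policies as well as to values. The reward of a polynomial-time policy on these instances can be estimated by simulation. So no such policy guarantees $N^{-1+c}V^*$ beyond the threshold, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
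\end{remark}

\section{Comparison with Index Policies}

We now show that the guarantee of Theorem~\ref{thm:main} cannot be obtained from a fixed priority rule, even for two-state sources. Let $\theta\to0$ with $\theta^{-1/2}$ an integer, and set
\[
M=1,\qquad p=\sqrt\theta,\qquad\beta=1/(1+p\theta).
\]
Every source is available with probability $\theta$ and has $\mu_0=1$ and $\mu_1=0$, so its quality never changes. There are $\theta^{-3}$ \emph{untried} sources, with reward $1$ and prior belief $p$. There are also $\theta^{-3}$ \emph{safe} sources, with reward $b$ and prior belief $1$. A play turns an untried source into a \emph{good} or a \emph{bad} one. A \emph{priority rule} fixes a strict order of these four kinds and plays an available source of the highest kind.

\begin{proposition}
Divide all rewards by $H$, and let
\[
v_0=\int_0^\infty\frac{\tau e^{-\tau}}{1+\tau}\,d\tau=0.4036\ldots
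\]
\begin{enumerate}
\item If $b=1/2$, Whittle's index policy earns $v_0+o(1)$, while the myopic policy earns $1/2+o(1)$.
\item If $b=2/5$, every priority rule earns at most $v_0+o(1)$, while the rank policy earns at least $0.432-o(1)$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
We have $H\sim\theta^{-3/2}$, so the slots after $\theta^{-2}$ are negligible. With probability $1-o(1)$, both an untried and a safe source are available in every earlier slot. We may therefore assume this throughout.

Consider the order good, untried, safe, bad. The number of good sources moves from $j$ to $j+1$ with probability $p(1-\theta)^j$. For fixed $u>0$, the time to reach $\lfloor u/\theta\rfloor$ is a sum of independent geometric variables. It has mean $(1+o(1))(e^u-1)H$ and variance $O(\theta H^2)$. In slot $\lfloor\tau H\rfloor$, a good source is therefore available with probability tending to $\tau/(1+\tau)$. Plays of untried sources earn at most $p$ per slot. By dominated convergence, this order earns $v_0+o(1)$.

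1) A subsidy $w$ for not playing is equivalent to a charge $w$ per play. Good, safe and bad sources have indices $1$, $b$ and $0$. For $0\le w\le1$, the net value of playing an untried source now is
\[
p-w+p(1-w)\frac{\beta\theta}{1-\beta}=1+p-2w .
\]
Waiting only postpones the same choice. So the source is indexable, with index $(1+p)/2>b$, and Whittle's policy uses the order above. The myopic policy plays safe sources, since $b>p$.

2) If safe precedes untried, the rule earns at most $b+o(1)$, and $b<v_0$. Otherwise it never plays a safe source. If untried also precedes good, it earns $o(1)$. In the remaining case, the number of good sources is stochastically dominated by the birth chain above, and the rule earns at most $v_0+o(1)$.

Now use the order above until slot $H/2$, and afterward use good, safe, untried, bad. After the switch, the reward per slot tends to $\frac13+\frac23\cdot\frac25=\frac35$. Hence
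\[
\liminf\frac{V^*}{H}\ge\int_0^{1/2}\frac{\tau e^{-\tau}}{1+\tau}\,d\tau+\frac35e^{-1/2}=0.4329\ldots
\]
By Theorem~\ref{thm:main} with $\delta=\theta$, the rank policy earns $(1-o(1))V^*$.
\end{IEEEproof}

Whittle's index values a good source as though it could be used whenever it is available. With a fixed budget, good sources increasingly get in each other's way. The rank constraints in \eqref{eq:LP} account for this.

\section{Concluding Remarks}

Rare availability makes restless bandits tractable even with one play per slot. For arbitrary arms it does so up to the horizon $\theta^{-(M+1)}$, and for sleeping arms up to $\theta^{-(2M+1)}$. Both exponents are best possible unless $\mathrm P=\mathrm{NP}$. Two-state sources have no polynomial threshold, because a missed observation can be replaced by a simulated one at little cost.

The guarantee is asymptotic. Its constants are large, and we do not claim that the error exponent $1/(2M+1)$ is optimal. The analysis also needs availability to be conditionally independent across arms and small in every state. Sources that stay online for long sessions, and sources that can always be reached for a fee, remain outside its scope.

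\end{document}
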